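\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Decomposable Submodular Function Minimization:\\ Few Oracle Calls and Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ene, Nguyen and V\'egh showed that a sum of $r$ submodular functions on $n$ elements can be minimized with $\tO(n)$ projections per summand. We replace $n$ by the support size $k$ of the summands, using a deterministic algorithm whose remaining work is almost linear in $r$. The best previous algorithm with almost-linear dependence on $r$ makes $\tO(k^4)$ oracle calls per summand. The main tool is a layered flow formulation whose condition number depends only on $k$.
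\end{abstract}

\section{Introduction}

A set function is \emph{submodular} if $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y$. In \emph{decomposable submodular function minimization} (DSFM), the function to be minimized is $f=\sum_{i=1}^r f_i$ on a ground set $V$ of size $n$. Each $f_i$ is submodular, has $f_i(\emptyset)=0$, and depends only on a set $C_i\subseteq V$. We assume that the $C_i$ cover $V$, and write
\[
k_i:=|C_i|,\qquad k:=\max_i k_i,\qquad M:=\sum_i k_i^2 .
\]
In applications such as image segmentation, $k$ is much smaller than $n$ and $r$.

The base polytope $B(f_i)$ consists of the vectors $y\in\R^{C_i}$ with $y(S)\le f_i(S)$ for all $S\subseteq C_i$ and $y(C_i)=f_i(C_i)$. Let $\cP:=\prod_i B(f_i)$ and $Ay:=\sum_i y_i$. We solve
\begin{equation}\label{prox}
\min\left\{\tfrac12\|Ay\|^2 : y\in\cP\right\}, \tag{Prox-DSFM}
\end{equation}
where unmarked norms are Euclidean. All optimal solutions have the same image $s^*=Ay$, and the negative coordinates of $s^*$ form a minimizer of $f$ \cite{Fuj80}. If $f$ is integer valued, the entries of $s^*$ are fractions with denominators at most $n$. A solution with additive error $\eps<1/(8n^2)$ then gives the exact minimizer $\{v:(Ay)(v)<-1/(2n)\}$.

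We use the two-level model of \cite{ENV17}. On \emph{level 0}, each $f_i$ has a value oracle and an oracle $\cO_i$ for Euclidean projection onto $B(f_i)$. A \emph{level-1} algorithm accesses the summands only through these oracles. Let $U:=\max_{i,S}|f_i(S)|$ and $\Lambda:=\log(2+rkU^2/\eps)$. The notation $\tO$ hides powers of $\Lambda$, and running times count operations on real numbers.

\subsection{Prior work}

Projection methods for DSFM were developed in \cite{JBS13,NJJ14,EN15}. The main theorem of Ene, Nguyen and V\'egh \cite{ENV17} bounds their condition numbers by $\kappa_*\le n\sqrt r/2+1$ and $\ell_*\ge 4/n^2$. Consequently, accelerated coordinate descent needs $\tO(nr)$ oracle calls. Small supports do not help this analysis: Li and Milenkovic \cite{LM18} give an instance with $k=2$ and $\ell_*<7/n^2$.

Two later algorithms do exploit small supports. Axiotis et al.\ \cite{AKMSV21} repeatedly approximate the residual summands by cut functions. They make $\tO(k^2k_i^2)$ calls to a minimization oracle for $f_i$, and $\tO(k^2)$ maximum flow computations on $O(M)$ arcs. Dong et al.\ \cite{DJLPY22} combine cutting planes with an interior point method. They need only $\tO(\sum_ik_i)$ subgradients, and hence $\tO(rk^2)$ function values, but their remaining work is a polynomial in the size of the whole instance.

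\subsection{Our contributions}

Let $\omega<2.38$ be an exponent for matrix multiplication.

\begin{theorem}\label{thm:main}
Problem \eqref{prox} can be solved with additive error $\eps$ in each of the following ways.
\begin{enumerate}
\item[(a)] Deterministically, with $\tO(k_i)$ calls to $\cO_i$ for every $i$, and additional time $\tO\big(k^{5/2}(M^{1+o(1)}+\sum_ik_i^\omega)\big)$.
\item[(b)] Deterministically, with $\tO(k^2)$ calls to $\cO_i$ for every $i$, and additional time $\tO(k^2M^{1+o(1)})$.
\item[(c)] With no projections, $\tO(k_i^2)$ values of $f_i$ for every $i$, and expected additional time $\tO(k^{O(1)}r^{1+o(1)})$.
\end{enumerate}
\end{theorem}

The table compares the bounds when all supports have size $k$. Logarithmic factors are omitted, as are subpolynomial factors in the last column.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
\textbf{algorithm} & \textbf{oracle calls} & \textbf{additional time}\\ \hline
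Ene, Nguyen and V\'egh \cite{ENV17} & $rn$ & dominated by the calls\\
Axiotis et al.\ \cite{AKMSV21}, with \cite{BCK23} & $rk^4$ & $rk^4$\\
Dong et al.\ \cite{DJLPY22} & $rk$ & $\mathrm{poly}(r,k)$\\ \hline
Theorem~\ref{thm:main}(a) & $rk$ & $rk^{4.88}$\\
Theorem~\ref{thm:main}(b) & $rk^2$ & $rk^4$\\ \hline
\end{tabular}
\end{center}

An oracle call takes time $\Omega(k)$. Hence the better of (a) and (b) improves the total time of \cite{AKMSV21} by a factor between $k$ and $k^3$, depending on the cost of the oracle. It improves the total time of \cite{ENV17} polynomially for every oracle cost when $k\le n^{1/3-\Omega(1)}$, and for larger $k$ when oracles are expensive. Part (c) attains the evaluation count of \cite{DJLPY22} in time almost linear in $r$. We obtain no improvement when $k=\Theta(n)$, and the results are theoretical only.

Several ingredients come from earlier work. Running a fast flow algorithm on graphs built from residual summands is the idea of \cite{AKMSV21}. Scaling and implication arcs are classical in submodular minimization \cite{IFF01,Kol12}. Our iteration adapts Sherman's area-convex regularizer \cite{She17} and the optimistic updates of \cite{RS13}. Using two approximations of a summand to decide whether to query it is due to \cite{DJLPY22}. Our cutting-plane routine uses Vaidya's volumetric barrier \cite{Vai96} with a logarithmic term, as in \cite{LSW15,EN26}. The new ingredients are a layered network that captures a constant fraction of the possible progress, where the graphs of \cite{AKMSV21} capture a fraction $\Theta(1/k^2)$, and a query rule that runs locally within this iteration.

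\medskip\noindent\textbf{Paper outline.}
Section~\ref{sec:flow} defines the network, and Section~\ref{sec:convex} gives two optimization tools. Section~\ref{sec:bounds} proves the convergence bound. Section~\ref{sec:level0} describes the interface with level 0 and completes the proof of Theorem~\ref{thm:main}.

\section{A level-1 framework based on layered flows}\label{sec:flow}

By scaling we take $U=1$, and by decreasing $\eps$ we make $\Lambda$ larger than a suitable constant. Every $y\in\cP$ then has $\|y_i\|_1\le3$ and $\|Ay\|\le 3r$.

The algorithm works in phases. A phase starts from $y\in\cP$ and uses the \emph{residual functions} $g_i(S):=f_i(S)-y_i(S)$ on $C_i$. Each such function $g$, with ground set $C$, satisfies $0\le g\le3$ and $g(\emptyset)=g(C)=0$. Thus $0\in B(g)$, all points of $B(g)$ have $\ell_1$-norm at most $6$, and
\begin{equation}\label{eq:subadd}
\max\{g(X\cup Y),\,g(X\cap Y)\}\le g(X)+g(Y).
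\end{equation}
The Lov\'asz extension of $g$ is
\[
\hat g(x):=\max_{q\in B(g)}\ip xq=\int_{\R} g(\{v:x(v)>\lambda\})\,d\lambda ,
\]
and the greedy algorithm finds a maximizer $q$ from $|C|$ values. We call $S$ \emph{$\delta$-cheap} if $g(S)\le\delta$, and write $\chi_S$ for its indicator vector.

\begin{definition}
A \emph{$\delta$-frame of width $\beta$} for $g$ consists of sets $I_v\ni v$ and $J_v\not\ni v$, for $v\in C$, such that $g(I_v),g(J_v)\le\beta\delta$ and every $\delta$-cheap set is closed. Here $S$ is \emph{closed} if $I_v\subseteq S$ for all $v\in S$, and $S\subseteq J_v$ for all $v\notin S$.
\end{definition}

The digraph $D$ of a frame has the arcs $(v,u)$ for $u\in I_v$ and $(u,v)$ for $u\notin J_v$. A set is closed exactly when no arc leaves it. Let $\cone(D)$ be generated by the vectors $\chi_u-\chi_v$ for $(u,v)\in D$. Then $z(S)\le0$ for all $z\in\cone(D)$ and all closed $S$.

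\medskip\noindent\textbf{The layered polytope.}
Let $\delta_0$ be the largest power of two below $\eps/(2000r^2)$, and let $\delta_\ell:=2^\ell\delta_0$ for $\ell=0,\dots,L$, where $\delta_L=4$. For all $i$ and $\ell<L$, take a $\delta_\ell$-frame for $g_i$ with digraph $D_{i,\ell}$ and integer width $1\le\beta_i\le 2^{O(\Lambda)}$. Section~\ref{sec:level0} constructs frames with $\beta_i=2k_i$. Let $\Phi$ be the set of tuples $w=(w_{i,\ell})$, with $w_{i,\ell}\in\R^{C_i}$ and $0\le\ell\le L$, such that
\[
w_{i,\ell}(C_i)=0,\qquad \|w_{i,\ell}\|_\infty\le\beta_i\delta_\ell,\qquad w_{i,\ell+1}-w_{i,\ell}\in\cone(D_{i,\ell})\quad(\ell<L).
\]
The top layer is a proposed change of $y$, so the objective is $h(w):=\frac12\|Ay+\sum_iw_{i,L}\|^2$.

We optimize over $\Phi$ with the following result \cite[Theorem 1.1]{BCK23}: a minimum cost flow on $m$ arcs, with integral data bounded by $W$, can be found deterministically in time $m^{1+o(1)}\log^2W$.

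\begin{lemma}\label{lem:flow}
Consider the sum of a nonnegative multiple of $h$ and convex quadratics in single coordinates, all with coefficients at most $2^{O(\Lambda)}$ in absolute value. It can be minimized over $\Phi$ with error $2^{-O(\Lambda)}$ in time $\tO(M^{1+o(1)})$.
\end{lemma}
\begin{proof}
For $\ell<L$, place a copy of $D_{i,\ell}$ on nodes $(i,\ell,v)$. Its arcs get capacity $8k_i\beta_i$, which suffices for acyclic flows. Identify $(i,L,v)$ with a node $v$, and all $(i,-1,v)$ with one node for the summand $i$. Let $w_{i,\ell}(v)$ be the signed flow from $(i,\ell,v)$ to $(i,\ell-1,v)$, and join a root to each $v\in V$ by an arc carrying $\sum_iw_{i,L}(v)$. We obtain a circulation problem with separable convex quadratic costs on $O(M\Lambda)$ arcs.

Fix a small power of two $\vartheta=2^{-O(\Lambda)}$ and start from zero. Expand the cost around the current circulation. Replace the square $\Delta^2$ of each arc's change by its piecewise linear interpolant $\psi$ at $0,\pm\vartheta,\pm2\vartheta,\pm4\vartheta,\dots$, so that $\Delta^2\le\psi(\Delta)\le2\Delta^2+\vartheta^2$. After rounding slopes to multiples of $\vartheta$, this is a linear minimum cost circulation problem with $O(\Lambda)$ parallel arcs per arc. Compare its optimum with half of the optimal change. This shows that the gap halves, up to an error proportional to $\vartheta$. Thus $O(\Lambda)$ repetitions suffice.
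\end{proof}

\section{Level-1 tools based on convex optimization}\label{sec:convex}

\noindent\textbf{Reweighted least squares.}
Let $Z\ni0$ be a compact convex set of tuples $z=(z_1,\dots,z_m)$ with all $\|z_j\|\le1$. Let $h\ge0$ be convex on $Z$, and fix $z^*\in Z$, an accuracy $\tau>0$, and a number $N$ of rounds. Each block $j$ has a \emph{player}. Set
\[
c:=256,\qquad \alpha:=\frac{2c^4m}{N\tau},\qquad \zeta:=\frac1{2N+1},
\]
and $z^0=0$, $x^0=x^{-1}=0$, $p_j^0=p_j^{-1}=1$, $s_j^0=0$. We write $X_j^t:=p_j^tx_j^t$, $G^t:=\sum_{t'\le t}X^{t'}$, and $\Delta x^t:=x^t-x^{t-1}$, with the same use of $\Delta$ for other sequences. Round $t\ge1$ has three steps.
\begin{enumerate}
\item Find $z^t\in Z$ that minimizes, with error at most $\zeta$,
\[
F_t(z):=\alpha t\,h(z)+\ip{G^{t-1}+X^{t-1}}{z}+\frac{c^2}2\sum_jp_j^{t-1}\|z_j\|^2 .
\]
\item Player $j$ sees $z_j^t$ and plays a vector $x_j^t$ with $\|x_j^t\|\le1$ and an offset $o_j^t\in[0,1]$.
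\item Its score and weight become
\[
s_j^t:=s_j^{t-1}+\ip{x_j^t}{z_j^t}-o_j^t-\tfrac14\|\Delta x_j^t\|^2,\qquad
p_j^t:=\exp\left(\frac{s_j^t}{c^4}-\frac{\|z_j^t\|^2}{2c^2}\right).
\]
\end{enumerate}
Player $j$ is \emph{honest at time $t$} if $\sum_{t'\le t}p_j^{t'}(\ip{x_j^{t'}}{z_j^*}-o_j^{t'})\le0$.

\begin{lemma}\label{lem:game}
If all players are honest at time $t\le N$, then $\sum_jp_j^t\le W:=4m(1+h(z^*)/\tau)$, and so $s_j^t\le O(\log W)$ for all $j$. If $t=N$, then the average $\bar z$ of $z^1,\dots,z^N$ also satisfies $h(\bar z)\le h(z^*)+\tau$.
\end{lemma}
\begin{proof}
We omit the index $j$ inside sums over blocks. Let $b^t:=\frac12\|z_j^t\|^2$ and $\pi^t:=\log(p^t/p^{t-1})$. Then $|\pi^t|\le c^{-2}$, so three consecutive weights are within a factor of two. Define
\[
E_t:=\alpha t\,h(z^t)+\ip{G^t}{z^t}=F_t(z^t)+\ip{\Delta X^t}{z^t}-c^2\sum_jp^{t-1}b^t .
\]
Strong convexity at the midpoint of $z^t$ and $z^{t+1}$ gives, for $t\ge0$,
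\[
F_t(z^{t+1})\ge F_t(z^t)+\frac{c^2}4\sum_jp^{t-1}\|\Delta z^{t+1}\|^2-2\zeta .
\]
Add $(F_{t+1}-F_t)(z^{t+1})$ to both sides, and use the identity
\[
\ip{x^{t+1}}{z^{t+1}}=o^{t+1}+\tfrac14\|\Delta x^{t+1}\|^2+c^4\pi^{t+1}+c^2\Delta b^{t+1}
\]
in each block. We get
\begin{align*}
E_{t+1}-E_t\ge{}&\alpha h(z^{t+1})-2\zeta\\
&+\sum_j\Big[p^{t+1}\big(o^{t+1}+\tfrac14\|\Delta x^{t+1}\|^2+c^4\pi^{t+1}\big)+\tfrac{c^2}4p^{t-1}\|\Delta z^{t+1}\|^2\Big]\\
&+\sum_j\Big[\ip{\Delta X^t}{\Delta z^{t+1}}+c^2(p^{t+1}-p^{t-1})\Delta b^{t+1}\Big].
\end{align*}
In each block put $u_t:=\|\Delta x^t\|+c\|\Delta z^t\|+c^2|\pi^t|$, with $u_0:=0$. Since $p^t\pi^t\ge\Delta p^t+p^t(\pi^t)^2/3$, the first bracket is at least
\[
p^{t+1}o^{t+1}+c^4\Delta p^{t+1}+p^{t+1}u_{t+1}^2/24 .
\]
We also have $\|\Delta X^t\|\le p^tu_t$, $c^2|p^{t+1}-p^{t-1}|\le2p^t(u_t+u_{t+1})$, and $|\Delta b^{t+1}|\le\|\Delta z^{t+1}\|\le u_{t+1}/c$. So the second bracket has absolute value at most
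\[
p^t(3u_tu_{t+1}+2u_{t+1}^2)/c\le(2p^tu_t^2+7p^{t+1}u_{t+1}^2)/c .
\]
As $9/c<1/24$, summing over the rounds yields
\[
E_t\ge\alpha\sum_{t'=1}^th(z^{t'})+\sum_{t'=1}^t\sum_jp^{t'}o^{t'}+c^4\Big(\sum_jp^t-m\Big)-2t\zeta .
\]
In the other direction, $F_t(z^t)\le F_t(z^*)+\zeta$ and $\|\Delta X_j^t\|\le3p_j^t$ give
\[
E_t\le\alpha t\,h(z^*)+\ip{G^t}{z^*}+2c^2\sum_jp^t+\zeta .
\]
By honesty, these two bounds imply
\[
\frac{c^4}2\sum_jp^t+\alpha\sum_{t'=1}^t\big(h(z^{t'})-h(z^*)\big)\le2c^4m .
\]
The bound on the weights follows from $h\ge0$, and the bound on $h(\bar z)$ from convexity.
\end{proof}

\noindent\textbf{A cutting-plane learner.}
Let $K\subseteq\R^d$ be a cube, where $d\le k$, and let $T\subseteq K$ be an unknown convex \emph{target}. Let $\nu\ge0$ and $\gamma:=\Lambda^{-3}$. A \emph{learner} maintains a norm $\|\cdot\|_*$. In a \emph{trial}, it receives a vector $\theta$ with $\|\theta\|_*^2\le\gamma$ and proposes a point of $K$. The caller either accepts the point, or rejects it by giving a halfspace that contains $T$ and excludes the point.

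We assume that $T$ contains a ball of radius $2^{-O(\Lambda)}$. We also assume that $\nu$, the coordinates of $K$ and of the inputs, and the number of trials are bounded by $2^{O(\Lambda)}$.

\begin{lemma}\label{lem:learner}
There is a deterministic learner with $\nu\|\cdot\|_*^2\le\|\cdot\|^2$ that takes time $\tO(d^\omega)$ per trial and has the following property, for a known $\Gamma=O(d\Lambda)$ and a constant $c_1>0$. Let $(\theta_t,x_t)$ be the inputs and proposals of the accepted trials so far, and let $R\le d/\gamma^2$ be the number of rejections. Then for all $u\in T$,
\begin{equation}\label{eq:regret}
\sum_t\ip{\theta_t}{u-x_t}+c_1\Big(\gamma R+\sum_t\|\theta_t\|_*^2\Big)+\frac\nu4\sum_{t\ge2}\|x_t-x_{t-1}\|^2\le\Gamma+\frac\nu2\|u\|^2 .
\end{equation}
Each $\|\theta_t\|_*$ is taken in the norm current at that trial.
\end{lemma}
\begin{proof}
We maintain a polytope containing $T$, initially $K$. Its constraints have normals $a_l$ and slacks $s_l(x)$, scaled to be at most $1$ on $K$. Define
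\[
H(x):=\sum_l\frac{a_la_l^\top}{s_l(x)^2},\qquad \sigma_l(x):=\frac{a_l^\top H(x)^{-1}a_l}{s_l(x)^2},\qquad Q(x):=\sum_l\sigma_l(x)\frac{a_la_l^\top}{s_l(x)^2}.
\]
Vaidya \cite{Vai96} shows that $\frac12\log\det H$ has gradient $\sum_l\sigma_la_l/s_l$, and Hessian between $Q$ and $5Q$. Let $\mu:=c_2\gamma^2$ for a large constant $c_2$. The current point $x$ minimizes
\[
\Psi(x):=\tfrac12\log\det H(x)-\mu\sum_l\log s_l(x)+\tfrac\nu2\|x\|^2-\sum_t\ip{\theta_t}x .
\]
Let $\|\cdot\|_x$ be the norm of the matrix $Q(x)+\mu H(x)+\nu I$, and let $\|\cdot\|_*$ be its dual. For every vector $e$,
\[
(a_l^\top e/s_l)^2\le\min\{\sigma_l/\mu,\,1/\sigma_l\}\,\|e\|_x^2\le\|e\|_x^2/\sqrt\mu .
\]
Let $\mathcal B$ be the $\|\cdot\|_x$-ball around $x$ of radius $\rho:=\mu^{1/4}/2=c_2^{1/4}\sqrt\gamma/2$. On $\mathcal B$, every slack changes by at most half. Hence $H$ and all $\sigma_l$ change by absolute constant factors, and the Hessian of $\Psi$ is within such factors of the matrix defining $\|\cdot\|_x$.

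On input $\theta$, we propose the minimizer $x'$ of $\Psi-\ip\theta\cdot$. By the Hessian bounds, $\|x'-x\|_x=\Theta(\|\theta\|_*)$ and $x'\in\mathcal B$. An acceptance therefore changes $\min\Psi$ by at least $-\ip\theta{x'}+\Omega(\|\theta\|_*^2)$.

Suppose instead that a point $x'\in\mathcal B$ is rejected by a halfspace with outer normal $a$. We discard $\theta$ and add the constraint $a^\top u\le a^\top x+s$, where $s^2:=a^\top H(x)^{-1}a/\gamma$. For $u\in\mathcal B$ we have $|a^\top(u-x)|\le s\rho\sqrt{\gamma/\mu}\le s/4$. So the constraint holds for $x'$, and therefore on $T$. By the matrix determinant lemma, the first term of $\Psi$ increases everywhere, and by $\Theta(\gamma)$ on $\mathcal B$. The new logarithmic term is nonnegative and varies by at most $\mu\le\gamma$ on $\mathcal B$. Thus the new minimizer is within distance $O(\sqrt\gamma)$ of $x$, and $\min\Psi$ increases by $\Omega(\gamma)$.

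We now have one lower bound on the total change of $\min\Psi$. For a second one, note that rejections only increase $\Psi$. By $\nu$-strong convexity, the change from acceptance $t-1$ to acceptance $t$ is at least $-\ip{\theta_t}{x_t}+\frac\nu2\|x_t-x_{t-1}\|^2$.

For an upper bound, move $u$ a fraction $2^{-O(\Lambda)}$ of the way to the center of the ball in $T$. This changes the last two terms of $\Psi$ by at most $1$ and puts $u$ at distance $2^{-O(\Lambda)}$ from all constraints. Since $\mu(2d+R)=O(d)$, the first two terms at this point are $O(d\Lambda)$. The initial minimum is at least $-O(d\Lambda)$. Averaging the two lower bounds gives \eqref{eq:regret}.

It remains to compute the minimizers. A new constraint changes the old $\sigma_l$ by factors $1-O(\gamma)$ and contributes a term $O(\gamma^2)H$ to the Hessian, so the Hessian bounds on $\mathcal B$ persist. Gradient descent in the fixed norm $\|\cdot\|_x$ therefore converges at a constant rate inside $\mathcal B$. Each gradient takes time $\tO(d^\omega)$. We stop after $O(\Lambda)$ steps and absorb the remaining gradient into the linear term, which makes the computed point an exact minimizer. With sufficient precision, these corrections contribute at most $1$ to \eqref{eq:regret}.
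\end{proof}

In every application, \eqref{eq:regret} will give $R=O(d\Lambda^2/\gamma)$. As $\gamma=\Lambda^{-3}$, the limit $d/\gamma^2$ is then never reached.

\section{Convergence bounds independent of the ground set}\label{sec:bounds}

The following lemma takes the place of the path augmentation lemma of \cite{ENV17}.

\begin{lemma}\label{lem:key}
Let $D$ be the digraph of a $\delta$-frame of width $\beta$ for $g$. For every $z\in B(g)$, there is a $w\in B(g)$ with $\|w\|_\infty\le\beta\delta$ and $z-w\in\cone(D)$.
\end{lemma}

We first derive the bound that we need. Call $w\in\Phi$ \emph{admissible} if $w_{i,\ell}(S)\le7\delta_\ell$ whenever $g_i(S)\le\delta_\ell$.

\begin{theorem}\label{thm:layers}
\begin{enumerate}
\item[(i)] There is a $w^*\in\Phi$ with $h(w^*)=\frac12\|s^*\|^2$ and $w^*_{i,\ell}\in B(g_i)$ for all $i,\ell$.
\item[(ii)] If $w$ is admissible, then $d_i:=w_{i,L}/14$ satisfies $d_i(S)\le g_i(S)+\delta_0$ for all $S$, and is within $\ell_1$-distance $2\delta_0$ of $B(g_i)$.
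\end{enumerate}
\end{theorem}
\begin{proof}
For (i), let $y^*$ be optimal and put $w^*_{i,L}:=y_i^*-y_i\in B(g_i)$. Its entries are at most $3\le\beta_i\delta_L$ in absolute value. For $\ell=L-1,\dots,0$, obtain $w^*_{i,\ell}$ from $w^*_{i,\ell+1}$ by Lemma~\ref{lem:key}.

For (ii), let $\ell$ be smallest with $g_i(S)\le\delta_\ell$. Then $S$ is closed in $D_{i,\ell'}$ for all $\ell\le\ell'<L$, so
\[
w_{i,L}(S)\le w_{i,\ell}(S)\le7\delta_\ell\le14\max\{g_i(S),\delta_0\}.
\]
By the minimax theorem,
\[
\max_{q\in B(g_i)}\ \min_{x\in[0,1]^{C_i}}\ip{q-d_i}x=\min_S\big(g_i(S)-d_i(S)\big)\ge-\delta_0 .
\]
The entries of $q-d_i$ sum to zero, so the maximizer has $\|q-d_i\|_1\le2\delta_0$.
\end{proof}

The theorem is a condition number bound. Every block $w_{i,\ell}$ of a point of $\Phi$ has norm at most $\beta_i\sqrt{k_i}\,\delta_\ell$. For admissibility, it suffices to bring each block within distance $\delta_\ell/\sqrt{k_i}$ of $B(g_i)$. The ratio of these two quantities is $\beta_ik_i$, whatever the values of $n$ and $r$.

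\begin{proof}[Proof of Lemma~\ref{lem:key}]
We start with a property of closed sets.

\begin{claim}
If $T$ is closed, then $g(T)\le g(S)+\beta\delta\,|S\triangle T|$ for every $S$.
\end{claim}

\noindent Indeed, closedness gives
\[
T=\Big(S\cup\bigcup_{v\in T\setminus S}I_v\Big)\cap\bigcap_{v\in S\setminus T}J_v ,
\]
and the claim follows from \eqref{eq:subadd}.

Let $B':=\{w\in B(g):\|w\|_\infty\le\beta\delta\}$, which contains $0$. Suppose that $B'$ is disjoint from $z-\cone(D)$. By separation, there is an $x$ that is nonpositive on $\cone(D)$ and has $\max_{w\in B'}\ip xw<\ip xz$. The first property says that $x(u)\le x(v)$ for all $(u,v)\in D$, so the upper level sets of $x$ are closed. For any $x'$, apply the claim to the level sets of $x$ and $x'$ and integrate. This gives $\hat g(x)\le\hat g(x')+\beta\delta\|x-x'\|_1$. By linear programming duality,
\[
\max_{w\in B'}\ip xw=\min_{x'}\big(\hat g(x')+\beta\delta\|x-x'\|_1\big)\ge\hat g(x)\ge\ip xz ,
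\]
which is a contradiction.
\end{proof}

\noindent\textbf{A phase.}
Compute the frames and choose $\eta\le1/\max_i(k_i\beta_i)$. For each block $j=(i,\ell)$, use the coordinates
\[
z_j:=\eta\sqrt{k_i}\;w_{i,\ell}/\delta_\ell,\qquad\text{so that }\|z_j\|\le\eta k_i\beta_i\le1 \text{ on }\Phi .
\]
Run the iteration of Section~\ref{sec:convex} on $\Phi$, with $\tau:=\eps/3$ and $N:=\lceil\Lambda^2/\eta\rceil$. In the analysis, $z^*$ corresponds to $w^*$. As long as the players are honest, Lemma~\ref{lem:game} gives
\begin{equation}\label{eq:score}
s_j^t\le O(\Lambda)\qquad\text{and}\qquad p_j^t\le2^{O(\Lambda)} .
\end{equation}
Step 1 is then one application of Lemma~\ref{lem:flow}. Section~\ref{sec:level0} supplies honest players for which the average $\bar w$ is admissible. Finally, we \emph{repair} $d_i:=\bar w_{i,L}/14$ to a point $q_i\in B(g_i)$ with $\|q_i-d_i\|\le8\delta_0$, and replace $y_i$ by $y_i+q_i$. By Theorem~\ref{thm:layers}(ii), one call to $\cO_i$ suffices for this.

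\begin{lemma}\label{lem:phases}
After $O(\Lambda)$ phases, $y$ has additive error at most $\eps$.
\end{lemma}
\begin{proof}
Let $\mathcal G$ be the error at the start of a phase. By convexity and Lemma~\ref{lem:game}, the value $h(\bar w/14)$ exceeds the optimum by at most $\frac{13}{14}\mathcal G+\frac\tau{14}$. The repair adds at most $3r\cdot8r\delta_0$. The error is initially $O(r^2)$, and this recurrence contracts towards $\tau+336r^2\delta_0<2\eps/3$.
\end{proof}

\section{The level-0 interface}\label{sec:level0}

We now fix a block $(i,\ell)$. We write $g$, $C$, $d$, $\delta$ for $g_i$, $C_i$, $k_i$, $\delta_\ell$, and drop the block index elsewhere.

\begin{lemma}\label{lem:frames}
A $\delta$-frame of width $2d$ can be found with $2d$ calls to $\cO_i$.
\end{lemma}
\begin{proof}
Let $I_v$ minimize $g(S)+2\delta|S|$ over $S\ni v$, and let $J_v$ minimize $g(S)-2\delta|S|$ over $S\not\ni v$. A large weight on $v$ enforces either constraint. So each set minimizes $f_i$ plus a modular function, and is read off from one projection. Comparison with $C$ and $\emptyset$ gives $g(I_v),g(J_v)\le2d\delta$.

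Let $S$ be $\delta$-cheap. If $v\in S$, then $g(I_v\cap S)\le g(I_v)+\delta$ by \eqref{eq:subadd}, and the optimality of $I_v$ forces $I_v\subseteq S$. If $v\notin S$, the same argument for $J_v\cup S$ gives $S\subseteq J_v$.
\end{proof}

\noindent\textbf{One projection per round.}
The simplest player projects the current average.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $\eta:=1/(2k^2)$. Let $B:=(\eta\sqrt d/\delta)B(g)$, and let $\varphi$ be its support function. With $Y^t:=z^1+\dots+z^t$, the player chooses the maximizer $x^t$ of
\[
\psi_t(x):=\ip x{Y^t}-t\varphi(x)-\tfrac12\|x\|^2
\]
over the unit ball, and the offset $o^t:=\varphi(x^t)$. Let $q$ be the projection of $Y^t/t$ onto $B$, and let $e^t:=Y^t-tq$. We have $\ip x{Y^t}-t\varphi(x)\le\ip x{e^t}$, with equality for nonnegative multiples of $e^t$. Hence $x^t=e^t/\max\{1,\|e^t\|\}$ and $o^t=\ip{x^t}q$. The offset lies in $[0,1]$ because $0\in B$, and the player is honest because $z^*\in B$.

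Strong concavity of $\psi_{t-1}$ gives
\[
\psi_t(x^t)-\psi_{t-1}(x^{t-1})\le\ip{x^t}{z^t}-o^t-\tfrac12\|\Delta x^t\|^2 .
\]
Therefore $\|e^N\|-\frac12\le\psi_N(x^N)\le s^N\le O(\Lambda)$. So $\bar z$ is within distance $\eta$ of $B$, and $\bar w$ is within distance $\delta/\sqrt d$ of $B(g)$. Thus $\bar w(S)\le g(S)+\delta$, which gives admissibility. There are $O(\Lambda)$ phases with $O(\Lambda)$ layers and $N=\tO(k^2)$ rounds each. The bounds follow from Lemmas~\ref{lem:flow}, \ref{lem:phases} and~\ref{lem:frames}.
\end{proof}

\noindent\textbf{Skipping most oracle calls.}
Honesty concerns only a weighted average of the vectors played. We exploit this by letting a second learner, the \emph{auditor}, search for a point that would violate it. The oracle is called only when the auditor objects.

A \emph{check} of $\xi\in[0,1]^C$ computes the projection $q$ of $18\xi/\delta$ onto $B(g)$. Points of $B(g)$ have norm at most $6$, so $\ip\xi q\ge\hat g(\xi)-\delta$. If $\ip\xi q>\delta$, then $\xi$ is \emph{refuted}: the halfspace $\ip\cdot q\le\delta$ separates it from $\{\hat g\le\delta\}$. Otherwise $\xi$ is \emph{confirmed}, and $\hat g(\xi)\le2\delta$.

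\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\eta:=\sqrt\gamma/(k^{3/2}\max_i\beta_i)$ and $o^t:=6\eta$. The player has a \emph{main learner} with $\nu=d$ and target
\[
T:=\{x\in[0,d^{-1/2}]^C:\hat g(\sqrt d\,x)\le\delta\}.
\]
For each power of two $P$ it also has an auditor, which is a learner with $\nu=0$ and target
\[
T':=\{v\in[-\beta_i,\beta_i]^C:\ip\xi v\le2\text{ for all }\xi\in[0,1]^C\text{ with }\hat g(\xi)\le2\delta\}.
\]
Both targets contain $0$ and a ball of radius $2^{-O(\Lambda)}$, and $T'$ contains $v^*:=w^*/\delta$.

In round $t$, the main learner receives the input $dz^t$. This is allowed, since $\|dz^t\|_*^2\le d\|z^t\|^2\le\gamma$. Let $x$ be its proposal and $\xi:=\sqrt d\,x$. Let $p$ be the weight $p^t$ that playing $x$ would produce, and let $P$ be the least power of two with $P\ge p^1+\dots+p^{t-1}+p$.

Feed the vector $(\Gamma p/P)\xi$ to auditor $P$ in pieces. The pieces are positive multiples of $\xi$, and all but the last are \emph{full}, meaning that their squared $\|\cdot\|_*$-norm is $\gamma$. Accept the auditor's proposal $v$ whenever $\ip\xi v\le2$. If all pieces are accepted, accept and play $x$. Otherwise, stop at the first proposal with $\ip\xi v>2$ and check $\xi$.
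\begin{itemize}
\item If $\xi$ is confirmed, reject $v$ with the halfspace $\ip\xi\cdot\le2$. Discard the unaccepted pieces, and accept and play $x$.
\item If $\xi$ is refuted, restore the auditor to its state before $\xi$ was considered. Reject $x$, and give the main learner the same input again.
\end{itemize}

\emph{The auditors.} The accepted pieces in the history of auditor $P$ have the form $(\Gamma p'/P)\xi$, where the weights $p'$ sum to at most $P$. Hence $\sum\ip{\theta}{v}\le2\Gamma$ over its accepted trials. By \eqref{eq:regret} with $u=0$, the history contains $O(\Gamma/\gamma)$ rejections and full pieces.

\emph{Honesty.} By \eqref{eq:regret} with $u=v^*$, the accepted pieces of auditor $P$ satisfy $\sum p'(\ip\xi{v^*}-2)\le P$. Any remaining weight of a played vector belongs to a confirmed $\xi$, for which $\ip\xi{v^*}\le2$. After round $t$, the indices $P$ of auditors with a nonempty history sum to at most $4\sum_{t'=1}^tp^{t'}$. Therefore
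\[
\sum_{t'=1}^tp^{t'}\big(\ip{\xi^{t'}}{v^*}-6\big)\le0 .
\]
This is honesty, because $\ip{x^{t'}}{z^*}=\eta\ip{\xi^{t'}}{v^*}$. In particular, \eqref{eq:score} holds after every completed round, and the player uses only $O(\Lambda)$ auditors.

\emph{The main learner.} Consider any moment at which $t$ rounds are complete. Dividing \eqref{eq:regret} by $d$ and using \eqref{eq:score}, we obtain for $u\in T$
\[
\sum_{t'=1}^t\ip{z^{t'}}u+\frac{c_1\gamma R}d\le O(\Lambda)+s^t+6\eta t\le O(\Lambda)+6\eta t .
\]
The choice $u=0$ gives $R=O(d\Lambda^2/\gamma)$, so every round terminates. For a $\delta$-cheap set $S$, take $u=\chi_S/\sqrt d$ and $t=N$. Then $\bar w(S)/\delta\le6+O(\Lambda)/(\eta N)\le7$, so $\bar w$ is admissible.

\emph{The cost.} Every check causes a rejection that is never undone, so the player makes $\tO(d)$ checks. It runs $O(N)+\tO(d)$ trials that are kept, and $\tO(d^2)$ that are undone. With $\beta_i=2k_i$ we have $N=\tO(k^{5/2})$, and the player takes time $\tO(k^{5/2}d^\omega)$. Lemmas~\ref{lem:flow}, \ref{lem:phases} and~\ref{lem:frames} account for the rest.
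\end{proof}

\noindent\textbf{Value oracles only.}
The preceding algorithm uses projections for the initial point, the checks, the frames and the repair. The greedy algorithm handles the first two directly.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We implement frames of width $(d\Lambda)^{O(1)}$ and the repair, each with $\tO(d^2)$ values and expected time $(d\Lambda)^{O(1)}$. The proof of (a) then applies with $N=\tO(k^{O(1)})$.

\emph{A cheap chain.} Use the learner with $\nu=0$, no accepted trials, and target $\{\xi\in[0,1]^C:\hat g(\xi)\le\delta\}$. We keep the notation from the proof of Lemma~\ref{lem:learner}, which allows any point of $\mathcal B$ to be rejected. Draw $\xi$ uniformly from $\mathcal B$ until
\[
|\xi(u)-\xi(v)|\ge\rho\,\|\chi_u-\chi_v\|_*/(2d^3)\qquad\text{for all }u\ne v .
\]
A draw needs no oracle call. It succeeds with probability at least $1/2$, since marginals of the uniform distribution on a unit ball have density at most $\sqrt d$. If $\hat g(\xi)>\delta$, reject $\xi$ using its greedy vector and repeat. By \eqref{eq:regret}, we reach $\hat g(\xi)\le\delta$ after $\tO(d)$ rejections.

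At the current point $x$, the gradient $\sum_l(\sigma_l+\mu)a_l/s_l$ vanishes up to the negligible corrections. So every $x'$ in the polytope satisfies $\sum_l(\sigma_l+\mu)s_l(x')/s_l(x)=O(d)$, and hence $\|x'-x\|_x\le(d\Lambda)^{O(1)}$. Suppose a $\delta$-cheap set $S$ separates $u$ and $v$. Both $0$ and $\chi_S$ are in the polytope, so $\|\chi_u-\chi_v\|_*\ge(d\Lambda)^{-O(1)}$. Thus $|\xi(u)-\xi(v)|\ge\lambda$ for a known $\lambda=(d\Lambda)^{-O(1)}$.

Sort $C$ by decreasing $\xi$, and split it at all gaps of size at least $\lambda/d$ into parts $Z_1,Z_2,\dots$. Every $\delta$-cheap set is a union of parts. Every prefix $P_a:=Z_1\cup\dots\cup Z_a$ has $g(P_a)\le\delta':=d\delta/\lambda$.

\emph{The frame.} We adapt the tight-set construction of Bixby, Cunningham and Topkis \cite{BCT85}. For $v\in Z_b$, start with $I:=P_b$. For $a=b-1,\dots,1$, delete $Z_a$ from $I$ if this increases $g(I)$ by at most $\delta+\delta'$. The result $I_v$ has $g(I_v)\le d(\delta+\delta')$.

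Let $S\ni v$ be $\delta$-cheap, and suppose inductively that all parts kept before $Z_a$ is examined lie in $S$. If $Z_a\not\subseteq S$, then $I\setminus Z_a=I\cap(S\cup P_{a-1})$, and $Z_a$ is deleted by \eqref{eq:subadd}. Hence $I_v\subseteq S$. All the $I_v$ together cost $O(d^2)$ values. The $J_v$ are the complements of the sets obtained in the same way for the function $S\mapsto g(C\setminus S)$.

\emph{The repair.} Let $d_i$ be as in Theorem~\ref{thm:layers}(ii). Run a learner on $[0,1]^C$ with $\nu=0$ and zero inputs. The greedy vector $q$ of a proposal $x$ satisfies $\ip{q-d_i}x\ge-\delta_0$, so we reject $x$ with the halfspace $\ip{q-d_i}\cdot\le-2\delta_0$. Stop as soon as there are more than $\Gamma/(c_1\gamma)$ rejections.

No point $x$ of the cube has $\ip{q-d_i}x\le-3\delta_0$ for all the vectors $q$ found. Otherwise, as $\|q-d_i\|_1=O(1)$, the halfspaces and the cube would share a ball of radius $2^{-O(\Lambda)}$, contradicting \eqref{eq:regret}. By the minimax theorem, some convex combination $\bar q$ of these vectors has $(\bar q-d_i)(S)\ge-3\delta_0$ for all $S$. Finding it is a linear program of size $(d\Lambda)^{O(1)}$. Solving this program with error $\delta_0$ gives a point of $B(g)$ within $\ell_1$-distance $8\delta_0$ of $d_i$.
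\end{proof}

\end{document}
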